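# SHARP COHERENCE BOUNDS FOR NON-NEGATIVE MEASUREMENT MATRICES IN COMPRESSIVE SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a sensor is assembled from copies of basic sensing units, its measurement matrix has non-negative integer entries. In this paper, we ask how small the coherence of such an $m\times n$ matrix can be, and whether entries larger than one help. We prove that every non-negative matrix with $n>m$ has coherence at least $1/\sqrt m$. This is sharp for every $m$ at $n=m+1$, where signed matrices achieve $1/m$. For $m+\sqrt m\le n\le 2m$, we show that Johnson's bound for binary matrices holds for all non-negative matrices, with equality only for Steiner systems. For $n/m\to\infty$, we show that the optimal coherence $(2+o(1))/\sqrt m$ is achievable up to $n=(1+o(1))m^{3/2}$ and no further, and only by matrices that are asymptotically binary.

## 1. INTRODUCTION

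*Compressive Sensing* (CS) recovers a sparse signal $\boldsymbol x\in\mathbb R^n$ from $m<n$ measurements $\boldsymbol y=\boldsymbol A\boldsymbol x$. The simplest certificate of success uses the coherence $\rho_1$ of $\boldsymbol A$: basis pursuit with normalized columns recovers every $k$-sparse signal if $\rho_1<1/(2k-1)$ [1]. For arbitrary matrices, the coherence is limited by the Welch bound [2],
$$\rho_1\ge\omega:=\sqrt{\frac{n-m}{m(n-1)}}.$$

In [3], Zhang, Abdi and Fekri considered miRNA sensors in which $A_{ij}\in\{0,\dots,M\}$ counts the plasmids of type $j$ in sensor $i$. They bounded the coherence of a random sparse design. Their model raises a design question: *what is the smallest coherence that any such system can have, and is anything gained by allowing $M>1$?*

For binary matrices of constant column weight, this is a question about constant-weight codes, to which Johnson's bound [4] applies. In [5], DeVore constructed incoherent binary matrices from polynomials, and in [6] these were compared with Johnson's bound. These counting arguments do not cover entries of different sizes. In [7], the entries of general incoherent matrices were analyzed to obtain sparsity lower bounds. In [8], this analysis led to lower bounds for non-negative matrices with the restricted isometry property, up to constant and logarithmic factors. In [9], incoherent non-negative frames were designed numerically, while [10] applies the ordinary Welch bound to the non-negative orthant.

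To our knowledge, the best explicit bound for unrestricted non-negative entries in our range comes from the classical relative-bound argument for spherical codes [11]. It gives
$$\rho_1\ge\frac{2\omega}{1+\omega},\tag{1}$$
which is only $2/(m+1)$ at $n=m+1$.

Our results are the following.

- Every non-negative matrix with $n>m$ has $\rho_1\ge1/\sqrt m$ (Theorem 2). This is attained at $n=m+1$ for all $m$. Equality requires $n\le m+\sqrt m$, and at $n=m+\sqrt m$ it characterizes affine planes. The proof uses the Borsuk–Ulam theorem.
- For $m+\sqrt m\le n\le2m$, we prove $\rho_1\ge1/K$, where $K(K-1)=m(m-1)/n$. Equality characterizes Steiner systems (Theorem 5). Together, the two bounds improve (1) for all $m<n<2m$.
- For $n/m\to\infty$, a matrix that meets (1) asymptotically is close to a scaled binary matrix and has at most $(1+o(1))m^{3/2}$ columns (Theorem 7). Hence DeVore's quadratic matrices are asymptotically optimal among all non-negative matrices, both in coherence and in the number of columns.

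## 2. SYSTEM MODEL

Throughout, $n>m\ge2$, and $\boldsymbol A\in\mathbb R_+^{m\times n}$ has non-zero columns $\boldsymbol A_1,\dots,\boldsymbol A_n$. We write $\|\cdot\|$ for the Euclidean norm, $\boldsymbol 1$ and $\boldsymbol J$ for the all-one vector and matrix, and $a_+=\max\{a,0\}$.

**Definition** (Optimal coherence)**.** The coherence of $\boldsymbol A$ is
$$\rho_1=\max_{j\ne l}\frac{\langle\boldsymbol A_j,\boldsymbol A_l\rangle}{\|\boldsymbol A_j\|\,\|\boldsymbol A_l\|}.$$
Its minimum over all such matrices is denoted by $\rho^*(m,n)$.

The minimum exists by compactness, and it is positive because $n>m$. Since rational directions are dense, $\rho^*(m,n)$ is also the infimum over non-negative integer matrices. In particular, our lower bounds hold for every alphabet size $M$ and every sparsity level.

**Definition** ($K$-normalized matrix)**.** For $K\ge1$, the matrix $\boldsymbol A$ is $K$-normalized if $\|\boldsymbol A_j\|^2=K$ for all $j$ and $\langle\boldsymbol A_j,\boldsymbol A_l\rangle\le1$ for all $j\ne l$.

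The columns can be rescaled to this form exactly when $\rho_1\le1/K$. Non-negativity then gives
$$A_{ij}A_{il}\le1\qquad(j\ne l).\tag{2}$$

If a $K$-normalized matrix is binary, its columns are $K$-subsets of the rows, and no pair of rows lies in two of them. Counting pairs gives Johnson's bound [4],
$$nK(K-1)\le m(m-1).\tag{3}$$
Equality means that $\boldsymbol A$ is the incidence matrix of a *Steiner system* $S(2,K,m)$, whose coherence is $1/K$. A system $S(2,q,q^2)$ is an *affine plane* of order $q$. It has $q^2+q$ blocks and exists for every prime power $q$ [12].

## 3. COHERENCE AT LOW REDUNDANCY

In this section, we show that a single column beyond $m$ forces $\rho_1\ge1/\sqrt m$. Linear dependence of the columns is not enough for this. For example, with $s\times s$ blocks, the square matrix
$$\begin{bmatrix}s\boldsymbol I&\boldsymbol J\\ \boldsymbol J&s\boldsymbol I\end{bmatrix}$$
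is singular and has coherence $2/(s+1)$. We therefore replace a linear dependence by a non-linear one.

### 3.1. Balancing two groups of columns

We use the Borsuk–Ulam theorem in the following form [13]: a continuous odd map from the boundary of an origin-symmetric convex body in $\mathbb R^{m+1}$ to $\mathbb R^m$ has a zero.

**Lemma 1.** *Let $\boldsymbol A\in\mathbb R_+^{m\times(m+1)}$ be $K$-normalized. There exist $\boldsymbol x,\boldsymbol y\in\mathbb R_+^{m+1}$ and $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R_+^m$ such that*

*(a) $\alpha_i\beta_i\le1$, and neither $\alpha_i$ nor $\beta_i$ exceeds the largest entry of row $i$;*

*(b) $\|\boldsymbol x\|_1+\|\boldsymbol y\|_1=2K$ and $\boldsymbol\alpha-\boldsymbol A\boldsymbol y=\boldsymbol\beta-\boldsymbol A\boldsymbol x$;*

*(c) $\|\boldsymbol\alpha-\boldsymbol A\boldsymbol y\|^2+(\|\boldsymbol x\|_1-K)^2\le\langle\boldsymbol\alpha,\boldsymbol\beta\rangle-K^2$.*

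*Proof.* For $\boldsymbol u\in\mathbb R^{m+1}$, define
$$x_j=(u_j-1)_+,\qquad \alpha_i=\max_j\big(\min\{1,(u_j)_+\}\,A_{ij}\big),$$
$$y_j=(-u_j-1)_+,\qquad \beta_i=\max_j\big(\min\{1,(-u_j)_+\}\,A_{ij}\big).$$
These depend continuously on $\boldsymbol u$. Replacing $\boldsymbol u$ by $-\boldsymbol u$ exchanges $(\boldsymbol x,\boldsymbol\alpha)$ with $(\boldsymbol y,\boldsymbol\beta)$. Hence the map
$$f(\boldsymbol u)=(\boldsymbol\alpha+\boldsymbol A\boldsymbol x)-(\boldsymbol\beta+\boldsymbol A\boldsymbol y)$$
is continuous and odd. It therefore has a zero on the boundary of the convex body $\{\boldsymbol u:\sum_j(|u_j|-1)_+\le2K\}$. At this zero, (b) holds.

If $\alpha_i\beta_i>0$, the two maxima are attained at indices where $\boldsymbol u$ has opposite signs. These indices are distinct, so (2) gives $\alpha_i\beta_i\le1$. The rest of (a) is immediate.

If $x_j>0$, then $u_j>1$, so $\boldsymbol\alpha\ge\boldsymbol A_j$ entrywise and $\langle\boldsymbol\alpha,\boldsymbol A_j\rangle\ge K$. Likewise, $y_j>0$ implies $\langle\boldsymbol\beta,\boldsymbol A_j\rangle\ge K$. The supports of $\boldsymbol x$ and $\boldsymbol y$ are disjoint, so $\langle\boldsymbol A\boldsymbol x,\boldsymbol A\boldsymbol y\rangle\le\|\boldsymbol x\|_1\|\boldsymbol y\|_1$. Using (b), we obtain
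$$\begin{aligned}
\|\boldsymbol\alpha-\boldsymbol A\boldsymbol y\|^2&=\langle\boldsymbol\alpha-\boldsymbol A\boldsymbol y,\ \boldsymbol\beta-\boldsymbol A\boldsymbol x\rangle\\
&\le\langle\boldsymbol\alpha,\boldsymbol\beta\rangle-K\|\boldsymbol x\|_1-K\|\boldsymbol y\|_1+\|\boldsymbol x\|_1\|\boldsymbol y\|_1\\
&=\langle\boldsymbol\alpha,\boldsymbol\beta\rangle-K^2-(\|\boldsymbol x\|_1-K)^2,
\end{aligned}$$
which is (c). ■

### 3.2. The bound and its equality cases

**Theorem 2.** *Every non-negative matrix with $n>m$ satisfies*
$$\rho_1\ge\frac1{\sqrt m}.$$
*Suppose that equality holds and $n\ge m+2$. Then $m$ is a perfect square and, up to column scaling, $\boldsymbol A$ is binary with $\sqrt m$ ones per column. Moreover, $n\le m+\sqrt m$, with equality exactly when the columns form an affine plane.*

*Proof.* Normalize with $K=1/\rho_1$, and apply Lemma 1 to any submatrix $\boldsymbol A'$ with $m+1$ columns. Parts (c) and (a) give $K^2\le\langle\boldsymbol\alpha,\boldsymbol\beta\rangle\le m$, which is the bound.

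Now let $K^2=m$ and $n\ge m+2$. Fix a column $\boldsymbol A_l$, and choose $\boldsymbol A'$ among the other columns. Lemma 1 forces
$$\alpha_i\beta_i=1\ \text{ for all } i,\qquad\boldsymbol\alpha=\boldsymbol A'\boldsymbol y,\qquad\boldsymbol\beta=\boldsymbol A'\boldsymbol x,\qquad\|\boldsymbol x\|_1=\|\boldsymbol y\|_1=K.$$
By (a) and (2), $A_{il}\beta_i\le1$, that is, $A_{il}\le\alpha_i$. On the other hand,
$$\sum_iA_{il}(\alpha_i-A_{il})=\langle\boldsymbol A_l,\boldsymbol A'\boldsymbol y\rangle-K\le\|\boldsymbol y\|_1-K=0.$$
Hence $A_{il}\in\{0,\alpha_i\}$ for every $i$, and by symmetry $A_{il}\in\{0,\beta_i\}$. A non-zero entry therefore satisfies $A_{il}^2=\alpha_i\beta_i=1$.

Since $l$ was arbitrary, $\boldsymbol A$ is binary with $K=\sqrt m$ ones per column. The last assertion is (3) and its equality case. ■

The matrix $[\boldsymbol I\ \ \boldsymbol 1]$ attains the bound. So does any set of more than $q^2$ lines of an affine plane of order $q$. Therefore, for every $m$ and every prime power $q$,
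$$\rho^*(m,m+1)=\frac1{\sqrt m},\qquad\rho^*(q^2,n)=\frac1q\quad(q^2<n\le q^2+q).$$

The condition $n\ge m+2$ in Theorem 2 is needed, because at $n=m+1$ there are optimal designs with larger integer entries. Let $m=M^2+s$ with $1\le s\le M$, and split the rows into sets $U$ and $V$ of sizes $M^2$ and $s$. Take the $m+1$ columns
$$M\boldsymbol e_i+\boldsymbol 1_V\ \ (i\in U),\qquad\boldsymbol e_i\ \ (i\in V),\qquad\boldsymbol 1_U,$$
where $\boldsymbol e_i$ is a standard basis vector and $\boldsymbol 1_U,\boldsymbol 1_V$ are indicator vectors. Their normalized inner products lie in $\{0,\ s/m,\ 1/\sqrt m\}$, and $s/m\le1/\sqrt m$.

## 4. COHERENCE UP TO REDUNDANCY TWO

In this section, we extend (3) to non-negative matrices. The main difficulty comes from entries larger than one, which let a column carry much of its energy in a few rows. We first give a trace inequality with arbitrary column weights. We then measure the effect of the large entries and choose the weights to cancel it.

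### 4.1. Weighted trace inequality

The next lemma is a weighted form of the standard argument behind the bounds of [2, 11].

**Lemma 3.** *Let $\boldsymbol A$ be $K$-normalized and $0\le\mu<K$. Let $\boldsymbol w\in\mathbb R^n$ have positive entries with sum $W$. Then*
$$(2\mu-1)\|\boldsymbol A\boldsymbol w\|^2+\left[\frac{(K-\mu)^2}{m}-\mu^2\right]W^2\le K(K-1)\|\boldsymbol w\|^2.\tag{4}$$
*If equality holds with $\boldsymbol w=\boldsymbol 1$, then $\boldsymbol A^{\mathsf T}\boldsymbol A-\mu\boldsymbol J$ is a positive multiple of an orthogonal projection of rank $m$.*

*Proof.* Let $\boldsymbol\Gamma=\boldsymbol A^{\mathsf T}\boldsymbol A$ and $H_{jl}=\sqrt{w_jw_l}\,(\Gamma_{jl}-\mu)$. The matrix $\boldsymbol H$ is dominated by a positive semidefinite matrix of rank at most $m$, so it has at most $m$ positive eigenvalues. By Cauchy–Schwarz,
$$0<(K-\mu)W=\operatorname{trace}(\boldsymbol H)\le\sqrt m\,\|\boldsymbol H\|_F.$$
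Equality requires $m$ equal positive eigenvalues, with all others zero. Since $\Gamma_{jl}^2\le\Gamma_{jl}$ for $j\ne l$,
$$\|\boldsymbol H\|_F^2\le K(K-1)\|\boldsymbol w\|^2+(1-2\mu)\|\boldsymbol A\boldsymbol w\|^2+\mu^2W^2.$$
The two displays prove the lemma. ■

With $K=1/\rho_1$, $\mu=1/2$ and $\boldsymbol w=\boldsymbol 1$, inequality (4) becomes $(2K-1)^2(n-m)\le m(n-1)$. This is (1).

### 4.2. Entries larger than one

For a $K$-normalized matrix, define the excess $t_j$ of column $j$ and the capacity $z_i$ of row $i$ by
$$t_j=\sum_i(A_{ij}^2-1)_+,\qquad z_i=\frac1{\max\{1,\max_jA_{ij}\}}.$$

**Lemma 4.** *We have $0\le t_j\le K-1$. Moreover, for $r=nK/m$ and every $\boldsymbol w\in\mathbb R_+^n$,*
$$\|\boldsymbol A\boldsymbol w-r\boldsymbol z\|^2\le\|\boldsymbol A\boldsymbol w\|^2-r\sum_j\left[2w_j(K-t_j)-K+\frac{rt_j}{1+t_j}\right].\tag{5}$$

*Proof.* The range of $t_j$ follows from $\|\boldsymbol A_j\|^2=K\ge1$. By (2), each row has at most one entry larger than one. Such an entry satisfies $A_{ij}z_i=1$, and every other entry satisfies $A_{ij}\le z_i$. In both cases $A_{ij}z_i\ge A_{ij}^2-(A_{ij}^2-1)_+$. Summing over $i$ gives
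$$\langle\boldsymbol A_j,\boldsymbol z\rangle\ge K-t_j.$$
Also, since $A_{ij}^2\le1+t_j$,
$$m-\|\boldsymbol z\|^2=\sum_j\sum_{i:A_{ij}>1}\frac{A_{ij}^2-1}{A_{ij}^2}\ge\sum_j\frac{t_j}{1+t_j}.$$
Inserting both estimates into the expansion of $\|\boldsymbol A\boldsymbol w-r\boldsymbol z\|^2$, and using $rm=nK$, gives (5). ■

### 4.3. Choice of the weights

The two lemmas combine to give the following theorem.

**Theorem 5.** *Let $m+\sqrt m\le n\le2m$, and let $K>1$ be the real number with $nK(K-1)=m(m-1)$. Every non-negative $m\times n$ matrix satisfies*
$$\rho_1\ge\frac1K=\frac{2}{1+\sqrt{1+4m(m-1)/n}}.$$
*Equality holds if and only if $K$ is an integer and, up to column scaling, $\boldsymbol A$ is the incidence matrix of a Steiner system $S(2,K,m)$.*

*Proof.* If $n=m+\sqrt m$, then $K=\sqrt m$ and $n\ge m+2$, so Theorem 2 applies. Assume $n>m+\sqrt m$. It suffices to show that every $K$-normalized matrix of this size is binary. Such a matrix attains equality in (3), so it is a Steiner system and has coherence exactly $1/K$.

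Define
$$D=K(K-1),\qquad r=\frac{nK}m=\frac{m-1}{K-1},\qquad\mu=\frac mn=\frac Kr,$$
$$\eta=2K-r=(2\mu-1)r,\qquad b=\frac{(K-\mu)^2}m-\mu^2.$$
The assumption $n>m+\sqrt m$ gives $K^2<m$, and hence $r>K+1$. The assumption $n\le2m$ gives $r\le2K$. Thus $0\le\eta<K-1$. From $K-\mu=\mu(r-1)$ and $(r-1)^2-m=r(r-K-1)$, we get
$$nb=K(r-K-1)>0,\qquad\eta K+nb=D.\tag{6}$$

Choose the weights
$$w_j=1-\frac{\eta t_j}{D},$$
which are positive because $\eta t_j\le(K-1)^2<D$. Since $W^2=(W-n)^2+n\sum_j(2w_j-1)$, inequality (4) reads
$$\frac\eta r\|\boldsymbol A\boldsymbol w\|^2+b(W-n)^2\le\sum_j\left[Dw_j^2-nb(2w_j-1)\right].$$
Adding $\eta/r$ times (5) and using (6), we obtain
$$\begin{aligned}
\frac\eta r\|\boldsymbol A\boldsymbol w-r\boldsymbol z\|^2+b(W-n)^2
&\le\sum_j\left[D(1-w_j)^2+2\eta w_jt_j-\frac{\eta rt_j}{1+t_j}\right]\\
&=\sum_j\eta t_j\left[2-\frac{\eta t_j}D-\frac r{1+t_j}\right]\\
&=-\sum_j\eta t_j(K-1-t_j)\left[\frac r{K(1+t_j)}-\frac\eta D\right],
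\end{aligned}\tag{7}$$
where the last step uses $r+\eta=2K$. The last bracket is positive, because
$$\frac r{K(1+t_j)}\ge\frac r{K^2}>\frac1K>\frac\eta D.$$
The right side of (7) is therefore non-positive, while its left side is non-negative. Both sides vanish, and (4) holds with equality. We claim that
$$\boldsymbol z=\boldsymbol 1\qquad\text{and}\qquad\boldsymbol A\boldsymbol 1=r\boldsymbol 1.\tag{8}$$

If $n<2m$, then $\eta>0$, so (7) gives $W=n$ and $\boldsymbol A\boldsymbol w=r\boldsymbol z$. The first equality forces $t_j=0$ for all $j$. Then $\boldsymbol w=\boldsymbol 1$ and $\boldsymbol z=\boldsymbol 1$, which proves (8).

If $n=2m$, then $\mu=1/2$, $r=2K$ and $\boldsymbol w=\boldsymbol 1$. By the equality case of Lemma 3 and a comparison of traces,
$$\boldsymbol A^{\mathsf T}\boldsymbol A=(2K-1)\boldsymbol\Pi+\tfrac12\boldsymbol J$$
for an orthogonal projection $\boldsymbol\Pi$ of rank $m$. The left side has rank at most $m$, so $\boldsymbol\Pi\boldsymbol 1=\boldsymbol 1$. Using $m-1=2K(K-1)$, we find
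$$\|\boldsymbol A\boldsymbol 1\|^2=n(2K-1+m)=2nK^2=r^2m.$$
Now (5) gives
$$\|\boldsymbol A\boldsymbol 1-r\boldsymbol z\|^2\le r\sum_jt_j\left(2-\frac{2K}{1+t_j}\right)\le0.$$
Hence $\boldsymbol A\boldsymbol 1=r\boldsymbol z$ and $\|\boldsymbol z\|^2=m$. Since $0<z_i\le1$, this again proves (8).

By (8), all entries lie in $[0,1]$ and $\sum_{i,j}A_{ij}=rm=nK=\sum_{i,j}A_{ij}^2$. Therefore $\boldsymbol A$ is binary. ■

For example, the systems $S(2,3,13)$, $S(2,4,25)$ and $S(2,5,41)$ exist [12]. They give $\rho^*(13,26)=1/3$, $\rho^*(25,50)=1/4$ and $\rho^*(41,82)=1/5$.

## 5. ANALYSIS OF HIGH REDUNDANCY

In this section, we consider sequences of matrices with $m\to\infty$. When $n/m\to\infty$, inequality (1) gives $\rho_1\ge(2-o(1))/\sqrt m$. We determine the structure and the maximum size of the matrices that reach this value.

### 5.1. Large entries of a row

The following lemma deletes one row and studies the columns that were large in it. This device is used in Johnson's recursion [4] and in [7, Lemma 3].

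**Lemma 6.** *Fix $0<\varepsilon<1/2$. Let $\boldsymbol A$ be $K$-normalized with $K=(1/2+o(1))\sqrt m$ and with all entries at most one. There is a constant $C_\varepsilon$ such that, for all large $m$, every row has at most $C_\varepsilon\sqrt m$ entries with $A_{ij}^2\ge1/2+\varepsilon$.*

*Proof.* Suppose that row $i$ has $s\ge1$ such entries. Let $\boldsymbol A'$ consist of the corresponding columns with row $i$ deleted, and put $h=1/2-\varepsilon$. These columns have squared norms in $[K-1,K]$ and pairwise inner products at most $h$. Hence $\|\boldsymbol A'\boldsymbol 1\|^2\le s^2h+sK$.

Each row of $\boldsymbol A'$ has at most one entry larger than $\sqrt h$, and that entry is at most one. By Cauchy–Schwarz,
$$s(K-1)\le\|\boldsymbol A'\|_F^2\le m+\sqrt h\,\|\boldsymbol A'\boldsymbol 1\|_1\le m+\sqrt{hm(s^2h+sK)}.$$
Dividing by $s\sqrt m$ gives
$$\frac{K-1}{\sqrt m}\le\frac{\sqrt m}s+\sqrt{h^2+\frac{hK}s}.$$
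The left side tends to $1/2$. If $s>C_\varepsilon\sqrt m$ with $C_\varepsilon$ large enough, the right side is at most $1/2-\varepsilon/2$, a contradiction. ■

### 5.2. Structure of optimal matrices

**Theorem 7.** *Let $m\to\infty$ and $n/m\to\infty$. Let $\boldsymbol A$ be non-negative with unit columns and $\rho_1\le(2+o(1))/\sqrt m$. Then there is a binary matrix $\boldsymbol B$, any two columns of which share at most two ones, such that*
$$\|\boldsymbol A-m^{-1/4}\boldsymbol B\|_F^2=o(n).$$
*Moreover, $n\le(1+o(1))m^{3/2}$.*

*Proof.* Normalize with $K=1/\rho_1$. By (1) and the hypothesis, $K=(1/2+o(1))\sqrt m$. By (2), at most $m=o(n)$ columns contain an entry larger than one. We delete them and assign them zero columns in $\boldsymbol B$, which affects neither conclusion. Thus we may assume that all entries are at most one.

Apply (4) with $\boldsymbol w=\boldsymbol 1$ and a fixed $\mu\in(1/2,1)$. Since $K^2=o(n)$,
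$$\limsup\frac{\|\boldsymbol A\boldsymbol 1\|^2}{n^2}\le\frac{\mu^2-1/4}{2\mu-1}=\frac\mu2+\frac14.$$
Letting $\mu\downarrow1/2$ and using Cauchy–Schwarz, we obtain
$$\sum_{i,j}A_{ij}\le\sqrt m\,\|\boldsymbol A\boldsymbol 1\|\le(\sqrt2+o(1))\,nK.\tag{9}$$

Choose a position $(i,j)$ with probability $A_{ij}^2/(nK)$, and let $\xi$ be the entry in that position. Then (9) says that $\mathbb E\,\xi^{-1}\le\sqrt2+o(1)$. For each fixed $\varepsilon$, Lemma 6 gives
$$\mathbb P\{\xi^2\ge1/2+\varepsilon\}\le\frac{C_\varepsilon m^{3/2}}{nK}\to0.$$
Hence $\mathbb E(\sqrt2-\xi^{-1})_+\to0$, and therefore
$$\mathbb E|\xi^{-1}-\sqrt2|=\mathbb E(\xi^{-1}-\sqrt2)+2\,\mathbb E(\sqrt2-\xi^{-1})_+\to0.$$
Thus $\xi\to1/\sqrt2$ in probability.

Let $B_{ij}=1$ exactly when $A_{ij}^2>1/3$. Two columns of $\boldsymbol B$ cannot share three ones, since the corresponding columns of $\boldsymbol A$ would have inner product larger than one. Furthermore,
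$$\frac{\|\boldsymbol A-\boldsymbol B/\sqrt2\|_F^2}{nK}=\mathbb P\{\xi^2\le1/3\}+\mathbb E\left[\Big(1-\frac1{\sqrt2\,\xi}\Big)^2\mathbf 1_{\{\xi^2>1/3\}}\right]\to0,$$
because the integrand is bounded. In particular, $\|\boldsymbol B\|_F^2=(2+o(1))nK$. Returning to unit columns and using $2K=(1+o(1))\sqrt m$ proves the first assertion.

Let $d_j$ be the number of ones in column $j$ of $\boldsymbol B$. Their average is $\bar d=(1+o(1))\sqrt m$. No triple of rows lies in two columns, so by convexity
$$n(\bar d-2)^3\le\sum_j(d_j-2)_+^3\le6\sum_j\binom{d_j}3\le6\binom m3\le m^3.$$
This gives $n\le(1+o(1))m^{3/2}$. ■

### 5.3. Asymptotics of the optimal coherence

Comparing our lower bounds with the polynomial matrices of [5] gives the following theorem.

**Theorem 8.** *Let $m\to\infty$ and $n>m$.*

*(a) If $n\le2m$, then $\rho^*(m,n)=(1+o(1))\sqrt n/m$.*

*(b) If $n/m\to\infty$ and $n\le(1+o(1))m^{3/2}$, then $\rho^*(m,n)=(2+o(1))/\sqrt m$.*

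*(c) If $\liminf n/m^{3/2}>1$, then $\liminf\sqrt m\,\rho^*(m,n)>2$.*

*The values in (a) and (b) are achieved by binary matrices whose fraction of non-zero entries is $O(m^{-1/2})$.*

*Proof.* The lower bound in (a) follows from Theorems 2 and 5, and that in (b) from (1). If (c) failed, a subsequence would contradict Theorem 7.

For the upper bounds, take $g=1$ in (a) and $g=2$ in (b). Let $q$ be the least prime with $q\ge\max\{\sqrt m,\ n^{1/(g+1)}\}$. Choose a set $T\subseteq\mathbb F_q$ of size $d=\lfloor m/q\rfloor\le q$.

Index the rows by $T\times\mathbb F_q$, and take as columns the indicators of the graphs over $T$ of the polynomials of degree at most $g$. This matrix has $dq\le m$ rows and $q^{g+1}\ge n$ columns. Every column has $d$ ones, and two columns share at most $g$. Adding zero rows and deleting columns gives an $m\times n$ binary matrix with $\rho_1\le g/d$ and density at most $1/q$.

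By the prime number theorem, $q=(1+o(1))\sqrt n$ in (a) and $q=(1+o(1))\sqrt m$ in (b). This completes the proof. ■

## 6. CONCLUSIONS

We have studied the smallest coherence available to sensing systems with non-negative entries, such as the integer systems of [3]. We found its exact value for $n=m+1$ and for the sizes given by affine planes and by Steiner systems with $m<n\le2m$. We found its asymptotic value for all $m<n\le2m$ and for $m\ll n\le m^{3/2}$. At these sizes, entries larger than one give no gain, exactly in the first case and to leading order in the second. In particular, a non-negative system with $m<n$ can satisfy $\rho_1<1/(2k-1)$ only if it has more than $(2k-1)^2$ sensors.

One range below $m^{3/2}$ remains open. If $n/m\to C\in(2,\infty)$, then (1) and the two constructions of Theorem 8 give only
$$4(1-1/C)-o(1)\le m\,\rho^*(m,n)^2\le\min\{C,4\}+o(1).$$
We do not know the limit in this range, or whether larger integer entries help there.
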